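# Project Report: A Short Proof of the Orthogonal Subspace Error Bound

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The Orthogonal Subspace algorithm of Lewis, Lin and Aucoin selects $k$ features whose span is meant to lie near the top $k$ principal components. Their main theorem bounds the chordal distance between these two subspaces in terms of the diagonal matrix $\Delta$ of errors returned by the algorithm. In this paper we prove that theorem in a few lines, using only the Pythagorean theorem and the Cauchy–Schwarz inequality. The argument gives the stronger bound $\|\Delta\|_F$. We use it to strengthen both corollaries of the theorem, and then show that the new bound is attained.

## 2 Background

This paper concerns Theorem 4.1 of [1]. The only background needed for our proof is the definition of the chordal distance. We recall it here, and then describe the theorem and the earlier work closest to our argument.

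### 2.1 Notation

Let $X\in\mathbb R^{m\times n}$ be a data matrix with nonzero columns, and let $1\leqslant k\leqslant \text{Rank}(X)$. We write $U=U^{(:k)}$ for the matrix of its top $k$ left singular vectors and $X^{\phi(k)}$ for the $k$ selected columns. We put $r=\text{Rank}(X^{\phi(k)})$, and let $S\in\mathbb R^{m\times r}$ have orthonormal columns with the same span as $X^{\phi(k)}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $M^+$ is the Moore–Penrose pseudoinverse of $M$.

### 2.2 Grassmannian Background

The principal angles $\theta_1,\dots,\theta_r$ between $\text{Span}\{U\}$ and $\text{Span}\{S\}$ have the singular values of $U^TS$ as their cosines. The chordal distance, in the version that allows unequal dimensions [2], is

$$D^m_{\text{chordal}}(U,X^{\phi(k)})=\sqrt{\sum_{i=1}^r\sin^2\theta_i}=\sqrt{r-\|U^TS\|_F^2}.\tag{1}$$

When $r=k$ it is written $D_{\text{chordal}}(U,X^{\phi(k)})$.

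### 2.3 Feature Selection Background

Choosing columns with the help of the SVD goes back at least to Golub, Klema and Stewart [3], who apply pivoted QR [4] to the leading right singular vectors. A recent variant first weights these vectors by the singular values [5]. Apart from its choice of starting column, the algorithm of [1] applies the same pivoting to the projections of the normalized columns of $X$ onto $\text{Span}\{U\}$. Theorem 4.1 of [1] states that if the selected columns are linearly independent, then

$$D_{\text{chordal}}(U,X^{\phi(k)})\leqslant\sqrt{k-\frac{k-\|\Delta\|_F^2}{(1+2k\|\Delta\|_F)^2}}.\tag{2}$$

The proof in [1], which is the only one we know of, passes through four auxiliary theorems. These use the SVD of the selected columns, the solution of the nearest rotation matrix problem, and Mirsky's perturbation inequality for singular values.

### 2.4 Subspace Perturbation Background

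The principle behind our proof is classical: a subspace that nearly contains each vector of an orthonormal basis nearly contains their span. It appears in Wedin's perturbation theory for projectors [6], and Drineas and Ipsen give a short proof of a spectral norm version [7, Theorem 2.1]. Summing squared errors against an orthonormal basis is also the device of Birkhoff and Rota [8]. Our contribution is to notice that the error terms of [1] are exactly the quantities this principle calls for. None of the cited results is assumed below.

## 3 The Algorithm

### 3.1 Motivation

The work in [1] goes into showing that the selected columns are close to orthonormal, so that they can stand in for $S$ in (1). However, (1) can be evaluated using any orthonormal basis of $\text{Span}\{U\}$, and the algorithm builds such a basis as it runs. We will measure the distance from this basis to the selected columns. The angles among the selected columns then never enter.

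### 3.2 Orthogonal Subspace Algorithm

**Algorithm 1** Orthogonal Subspace (Algorithm 2 of [1])

**Require:** $X$, $k$, $U$, and a starting rank $q$

1. Scale the columns of $X$ to unit length, and set $V_1=\text{Span}\{U\}$.
2. For $i=1,\dots,k$:
   - Select the unused column $x_i$ closest to $V_i$ (the $q$th closest when $i=1$).
   - Let $p_i$ be the orthogonal projection of $x_i$ onto $V_i$, and record $\delta_i=\|x_i-p_i\|$.
   - Set $b_i=p_i/\|p_i\|$ and $V_{i+1}=\{v\in V_i: v\perp b_i\}$.
3. Return $X^{\phi(k)}=(x_1,\dots,x_k)$ and $\Delta=\text{diag}(\delta_1,\dots,\delta_k)$.

Ties are broken arbitrarily. If $p_i=0$, a case left undefined in [1], we take $b_i$ to be any unit vector of $V_i$.

Thus $\delta_i$ is the distance from $x_i$ to the subspace remaining when it is selected, as defined in the text of [1, Section 3.2]. The pseudocode printed there differs from that text. It stores squared projection lengths in place of squared distances, and records the error after an update that makes the selected column's entry zero. We follow the text, since (2) is false in general with $\Delta=0$.

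## 4 Orthogonal Subspace Error

In this section we prove (2) in a stronger form that also covers linearly dependent columns.

**Theorem 4.1** *Let $X^{\phi(k)}$ and $\Delta$ be returned by Algorithm 1. Then*

$$k-\|U^TS\|_F^2\leqslant\|\Delta\|_F^2.\tag{3}$$

*In particular, if $X^{\phi(k)}$ has linearly independent columns, then*

$$D_{\text{chordal}}(U,X^{\phi(k)})\leqslant\|\Delta\|_F\leqslant\sqrt{k-\frac{k-\|\Delta\|_F^2}{(1+2k\|\Delta\|_F)^2}}.\tag{4}$$

**Corollary 4.1.1** *With no independence assumption,*

$$D^m_{\text{chordal}}(U,X^{\phi(k)})^2+(k-r)\leqslant\|\Delta\|_F^2.$$

*In particular, the selected columns are linearly independent whenever $\|\Delta\|_F<1$.*

**Corollary 4.1.2** *With no independence assumption,*

$$\|X-X^{\phi(k)}X^{\phi(k)+}X\|_F\leqslant\|X-UU^TX\|_F+\|\Delta\|_F\|X\|_2.$$

The second inequality in (4) holds for every $r$, and $\|X\|_2\leqslant\|X\|_F$. These corollaries therefore imply the two with the same numbers in [1]. The gain is largest when the errors are small: for fixed $k$, the right side of (2) is asymptotic to $2k\sqrt{\|\Delta\|_F}$ as $\|\Delta\|_F\to0$. For example, with $k=10$ and $\|\Delta\|_F=0.1$, the bound on the distance drops from about $2.98$ to $0.1$.

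#### 4.0.1 Proof of Corollary 4.1.1

By (1), the left side equals $k-\|U^TS\|_F^2$, so the inequality is (3). If $\|\Delta\|_F<1$, the nonnegative integer $k-r$ is less than $1$, and so $r=k$. ∎

#### 4.0.2 Proof of Corollary 4.1.2

The passage from angles to projection error is standard (compare [7, Theorem 6]). Let $Q=I-SS^T=I-X^{\phi(k)}X^{\phi(k)+}$. This is an orthogonal projector, and $\|QU\|_F^2=k-\|U^TS\|_F^2\leqslant\|\Delta\|_F^2$ by (3). Hence

$$\|QX\|_F\leqslant\|Q(X-UU^TX)\|_F+\|QU\|_F\|U^TX\|_2\leqslant\|X-UU^TX\|_F+\|\Delta\|_F\|X\|_2.\qquad∎$$

### 4.1 Proof of Theorem 4.1

Each $b_i$ is a unit vector in $V_i$, and so is orthogonal to $b_1,\dots,b_{i-1}$. Thus $b_1,\dots,b_k$ is an orthonormal basis of $\text{Span}\{U\}$, and $UU^T=\sum_i b_ib_i^T$.

Since $x_i$ is a unit vector in $\text{Span}\{S\}$, the Cauchy–Schwarz inequality and the Pythagorean theorem give

$$\|S^Tb_i\|\geqslant (S^Tx_i)\cdot(S^Tb_i)=x_i\cdot b_i=\|p_i\|=\sqrt{1-\delta_i^2}.$$

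Squaring and summing over $i$,

$$\|U^TS\|_F^2=\sum_{i=1}^k\|S^Tb_i\|^2\geqslant k-\|\Delta\|_F^2\geqslant\frac{k-\|\Delta\|_F^2}{(1+2k\|\Delta\|_F)^2},$$

where the last step holds because $k-\|\Delta\|_F^2=\sum_i\|p_i\|^2\geqslant0$. Subtracting from $k$ gives (3), and taking square roots gives (4). ∎

## 5 Sharpness Results

Here we show that the bound $\|\Delta\|_F$ is attained by actual runs of the algorithm on centered data.

**Theorem 5.1** *Let $0\leqslant s_1\leqslant\dots\leqslant s_k<1$. There is a centered matrix $X$, with a unique top $k$ left singular subspace, on which Algorithm 1 with $q=1$ returns linearly independent columns with $\delta_i=s_i$ and*

$$D_{\text{chordal}}(U,X^{\phi(k)})=\|\Delta\|_F.$$

### 5.1 Proof of Theorem 5.1

Let $c_i=\sqrt{1-s_i^2}$, and choose an integer $N$ with $Nc_k^2>1$. In $\mathbb R^{k+kN+1}$ take orthonormal vectors $e_i$ and $f_{ij}$, for $1\leqslant i\leqslant k$ and $1\leqslant j\leqslant N$, all orthogonal to the all-ones vector. Let $X$ consist of $k$ groups of columns, where group $i$ holds the $2N$ centered unit vectors $c_ie_i\pm s_if_{ij}$. The cross terms cancel in $XX^T$, leaving

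$$XX^T=\sum_i2Nc_i^2\,e_ie_i^T+\sum_{i,j}2s_i^2\,f_{ij}f_{ij}^T.$$

The eigenvalues in the first sum exceed $2$ and those in the second are below $2$. So $\text{Span}\{U\}=\text{Span}\{e_1,\dots,e_k\}$.

Suppose the remaining subspace is spanned by some of the $e_i$, as it is at the start. If $e_i$ remains, a column of group $i$ lies at distance $s_i<1$ from this subspace, and selecting it removes exactly $e_i$. Otherwise that column lies at distance $1$. The algorithm therefore selects one column from each group, in nondecreasing order of $s_i$.

The selected columns are orthonormal, so we may take them as the columns of $S$. Their projections onto $\text{Span}\{U\}$ have lengths $c_i$, and (1) gives

$$D_{\text{chordal}}(U,X^{\phi(k)})^2=k-\sum_ic_i^2=\sum_is_i^2=\|\Delta\|_F^2.\qquad∎$$

## 6 Discussion

We obtained the main theorem of [1] by summing one scalar inequality over the basis that the algorithm constructs. This removes the need for the SVD of the selected columns, the nearest rotation problem and Mirsky's inequality. It also shows that the factor $(1+2k\|\Delta\|_F)^2$ can be deleted, and that the resulting bound is sharp. The proof never uses the rule by which $x_i$ is chosen. It therefore holds for every starting rank $q$, for the best of several runs, and for any other selection rule with the same subspace update.

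The authors of [1] expected the rank deficiency $k-r$ to be small, but did not prove a bound. Corollary 4.1.1 bounds it by $\|\Delta\|_F^2$ with no distributional assumption. Like (2), all of our bounds are evaluated after the algorithm has run. The statistical question raised in [1], of when the errors can be expected to be small, is not addressed here.
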